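# Noise-uniform convergence and superconvergence of adaptive surrogates for Bayesian inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior-focused surrogates are designed for inverse problems with informative data. Yet the convergence theorem for the cross-entropy construction of Li and Marzouk concerns one iteration at one noise level, and it gives no rate. We analyze the complete iteration, including its quadrature, sampling and adaptive tempering, under a stability condition that allows arbitrarily ill-conditioned problems. We prove convergence from any Gaussian initialization, uniformly in the noise level $\sigma$, with $O(\log(1/\sigma))$ forward model evaluations. Two further iterations with a surrogate of any fixed degree $N$ and $M$ samples reduce the relative error of the objective to $O(\sigma^{\lfloor 4N/3\rfloor}+M^{-1/2})$, although the surrogate itself is accurate only to order $\sigma^N$ in units of the noise. This rate is sharp. It holds when $\ln M\le c\sigma^{-2}$ and can fail when $\ln M\ge C\sigma^{-2}$.

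## 1. Introduction

A Bayesian inverse problem describes unknown parameters by their distribution given indirect, noisy data [3]. Computing with this distribution takes many evaluations of a forward model, so an expensive model is often replaced by a surrogate. Stability estimates bound the resulting posterior error by a multiple of the surrogate error, in a norm weighted by the prior [2, 3] or by the posterior [4]. When the noise is small, however, polynomial surrogates fitted over the prior can be badly misleading [5].

Li and Marzouk [1] use the cross-entropy method [6] to move the surrogate toward the posterior along a sequence of tempered distributions. Their main result [1, Proposition 3.3] is that, within one iteration and for one candidate distribution, the estimated objective converges as the degree and the sample size grow. It does not control the maximizers, the propagation of errors between iterations, or the dependence on the noise.

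Later work has developed the approach in several directions. Cérou, Héas and Rousset [7] combine tempering with reduced models, and prove consistency for an idealized algorithm with exact expectations and sampling. Sharp, van Bloemen Waanders and Marzouk [8] extend the cross-entropy iteration to transport maps. Schillings, Sprungk and Wacker [9] show that importance sampling is robust to small noise once the Laplace approximation is available. We know of no noise-uniform guarantee for the iteration of [1].

Does that iteration remain reliable as the posterior concentrates, and how accurate is it at the low degrees used in practice? We answer both questions for Gaussian noise and Gaussian biasing distributions. Theorem 3.6 gives convergence simultaneously over all iterations and all candidate distributions, uniformly in the noise level and the conditioning. Theorem 3.8 gives the rate $\sigma^{\lfloor4N/3\rfloor}+M^{-1/2}$ at fixed degree, and Proposition 4.1 gives a matching lower bound.

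Two benchmarks put this rate in context. An estimate that is linear in the surrogate error can give at best $\sigma^N$. Adaptive Gauss–Hermite quadrature with the same number of nodes has the rate $\sigma^{2\lfloor N/3\rfloor+2}$, where $\sigma^{-2}$ plays the role of the sample size in [10, 11]. Our exponent exceeds both for every $N\ge4$ and is asymptotically twice the second. The results of [10, 11] cover more general likelihoods than ours. Laplace expansions reach any order, with control of the dimension [12], but they start from the mode and the derivatives there.

Section 2 reviews the estimator. Section 3 states the algorithm and proves the two theorems, Section 4 gives the lower bounds, and Section 5 discusses limitations. Supporting lemmas are proved in the appendices.

## 2. Bayesian inference and cross-entropy surrogates

Let $\pi$ be a prior density on $\mathbb R^n$, let $G:\mathbb R^n\to\mathbb R^m$ be the forward model, and let $d$ be data with Gaussian noise of level $\sigma\in(0,1/2]$. For $s\ge\sigma$ put
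$$
L_s(g)=e^{-|g-d|^2/(2s^2)},\qquad D_s(f)=\int f\,L_s(G)\,\pi\,dy,\qquad \pi_s=\frac{L_s(G)\,\pi}{D_s(1)} .
$$
The posterior is $\pi_\sigma$, and the tempering parameter of [1] is $\lambda=s^2/\sigma^2$. Minimizing $\mathrm{KL}(\pi_s\|p)$ over Gaussian densities $p$ amounts to maximizing $D_s(\ln p)$. We allow full covariance matrices throughout.

Given a biasing distribution $q=\mathcal N(\mu,SS^\top)$, write $y=\mu+Sx$, so that $x$ has the standard normal density $\varphi$. Let $\Psi_{\mathbf i}$ be the orthonormal Hermite polynomials and $\nu$ the tensor Gauss–Hermite rule with $N+1$ nodes per axis. The surrogate is $\widetilde G=\Pi G$, where, in the variable $x$,
$$
\Pi f=\sum_{|\mathbf i|\le N}\Psi_{\mathbf i}\int f\,\Psi_{\mathbf i}\,d\nu. \tag{2.1}
$$
It costs $(N+1)^n$ evaluations of $G$. With independent samples $y^{(i)}\sim q$, the estimator of $D_s$ is
$$
\widehat D_s(f)=\frac1M\sum_{i=1}^M f(y^{(i)})\,L_s\big(\widetilde G(y^{(i)})\big)\frac{\pi(y^{(i)})}{q(y^{(i)})}.
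$$

Proposition 3.3 of [1] states that $\widehat D_s(\ln p)\to D_s(\ln p)$ in mean square as $M,N\to\infty$, for fixed $s,p,q$. It assumes a bounded, uniformly continuous likelihood, convergence of $\widetilde G$ in $L^2_q$, and $(\pi/q)\ln p\in L^2_q$. For a Gaussian prior, the last condition fails as soon as $q$ has less than half the prior variance in some direction.

At a fixed noise level this difficulty is easily removed. If $(\pi/q)\ln p\in L^a_q$ with $1\le a\le2$, split it as $f_1+f_2$ with $f_1$ small and $f_2$ bounded. For any likelihood $0\le L\le1$, the $L^a$ error of the estimator is at most
$$
2\|f_1\|_{L^a_q}+\|f_2\|_\infty\big(M^{-1/2}+\|L(\widetilde G)-L(G)\|_{L^1_q}\big).
$$
Such absolute bounds say little when $\sigma\to0$, because the objective itself tends to zero. We therefore study the relative error
$$
\mathcal E=\sup_{f}\frac{|\widehat D_s(f)-D_s(f)|}{D_s(1)\,\|f\|_{L^2(\pi_s)}}, \tag{2.2}
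$$
where $f$ ranges over nonzero polynomials of degree at most two. This controls the objective for every Gaussian $p$ at once, as well as the evidence, mean and covariance.

## 3. Adaptive surrogates at small noise

### 3.1. Adaptive algorithm

The following is Algorithm 1 of [1], written in terms of $s$, with the likelihood scaled to have maximum one. The sample size may vary between iterations.

**Algorithm 1.** Choose $\rho,\gamma\in(0,1)$, $\delta>0$ and a nondegenerate Gaussian $q_0$. For $k=0,1,\dots$:

1. Construct the surrogate $\widetilde G_k$ for $q_k$, and draw $M_k$ samples from $q_k$.
2. Let $t_k$ be the $\lceil\rho M_k\rceil$-th smallest of the values $|\widetilde G_k(y^{(i)})-d|$. Set
$$
s_{k+1}^2=\max\Big\{\sigma^2,\ \min\Big\{\frac{t_k^2}{2\ln(1/\gamma)},\ s_k^2-\delta\sigma^2\Big\}\Big\},
$$
omitting the second entry of the minimum when $k=0$.
3. Let $q_{k+1}$ maximize $\widehat D_{s_{k+1}}(\ln p)$ over Gaussian $p$. Stop if $s_{k+1}=\sigma$.

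The maximizer is the Gaussian with the weighted sample mean and covariance, provided that covariance is nonsingular. We write $\mathcal E_k$ for the error (2.2) of iteration $k$ at the level $s_{k+1}$. For the analysis we put $s_0=1$.

### 3.2. Convergence analysis

Fix $K\ge1$ and an integer $r\ge2$. The following hypothesis is in force throughout.

**Assumption 3.1.** There are a point $y_0$ and a matrix $A$ with $\|A\|=1$ such that:

(a) $|y_0|\le K$, $|G(y_0)-d|\le K\sigma$, $\pi(y_0)\ge1/K$, and $\pi(y)\le Ke^{-|y|^2/K}$ for all $y$.

(b) $|G(y)-G(y_0)|\ge K^{-1}\min\{|A(y-y_0)|,1\}$ for all $y$.

(c) The map $G$ is $C^r$ on $\mathbb R^n$, and $\chi=\ln\pi+|y|^2/2$ is $C^r$ on $\{|A(y-y_0)|<1/K\}$. On these sets, both $F=G$ and $F=\chi$ satisfy
$$
|\nabla^jF(y)[h_1,\dots,h_j]|\le K|Ah_1|\cdots|Ah_j|,\qquad 1\le j\le r.
$$

The choice $A=I$ covers models with bounded derivatives whose Jacobian is injective at $y_0$ and whose values stay away from $G(y_0)$ outside each neighborhood of $y_0$. The prior may then be uniform on a box with $y_0$ in its interior. With a standard normal prior, the assumption also covers $G(y)=F(Ay)$ for such a model $F$ and an arbitrarily ill-conditioned or singular $A$. In that case the posterior concentrates at different rates in different directions.

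Constants $c,C>0$ may depend on $n,K,r$ and on other parameters declared fixed. They never depend on $\sigma$, $s$ or $A$, and they depend on $G,\pi,d$ only through $K$.

Let $J=\nabla G(y_0)$ and define
$$
H_s=I+s^{-2}J^\top J,\qquad \bar\mu_s=y_0-H_s^{-1}\big(y_0+s^{-2}J^\top(G(y_0)-d)\big).
$$
Thus $\mathcal N(\bar\mu_s,H_s^{-1})$ is the posterior of the linearized model under a standard normal prior. For $q=\mathcal N(\mu,SS^\top)$ put
$$
a=H_s^{1/2}(\mu-\bar\mu_s),\qquad T=H_s^{1/2}S,\qquad \Delta_s(q)=|a|+\|T^\top T-I\|.
$$
Call $q$ *$(s,\Lambda)$-regular* if $|a|,\|T\|,\|T^{-1}\|\le\Lambda$. The condition $\Delta_s(q)\le1/8$ implies $(s,2)$-regularity.

With $y=\mu+Sx$ and $z=y-y_0$, we use the following functions of $x$:
$$
g=\frac{G(y)-d}{s},\quad g_0=\frac{G(y_0)-d+Jz}{s},\quad \tilde g=\Pi g,\quad u_\beta=e^{-\beta|g|^2/2}\pi(y),\quad \tilde u_\beta=e^{-\beta|\tilde g|^2/2}\pi(y).
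$$
Write $u=u_1$, $\tilde u=\tilde u_1$, $\langle x\rangle=1+|x|$ and $B_s=\{x:s\langle x\rangle\le c_*\}$. Here $c_*\le1$ is a small constant, which we may decrease when needed.

**Lemma 3.2.** *Fix $\Lambda$. Let $\sigma\le s\le1$ and let $q$ be $(s,\Lambda)$-regular.*

*(i) We have $|Az|\le Cs\langle x\rangle$, $|g|\le C\langle x\rangle$, and $\|\nabla^jg\|_\infty\le Cs^{j-1}$ for $1\le j\le r$. Moreover $u\le Ce^{-c|x|}$ everywhere, and $u\ge c$ on a ball of radius $c$ inside $\{|x|\le C\}$.*

*(ii) If $\Delta=\Delta_s(q)\le1/8$, then $u=\kappa\varphi e^{-W}$ on $B_s$, where $c\le\kappa\le C$ and*
$$
W=a\cdot Tx+\tfrac12x^\top(T^\top T-I)x+\tfrac12(|g|^2-|g_0|^2)-\chi(y)+\chi(y_0). \tag{3.1}
$$
*On $B_s$, both $|W|\le C(s+\Delta)\langle x\rangle^3$ and $|W|\le C+|x|^2/8$ hold.*

*Proof.* See Appendix A. ∎

Let $\psi(x)$ be the vector of monomials of degree at most two, and put $\mathcal Qf=M^{-1}\sum_if(x^{(i)})/\varphi(x^{(i)})$. Changing variables gives
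$$
D_{s/\sqrt\beta}(f)=|\det S|\int fu_\beta\,dx,\qquad \widehat D_{s/\sqrt\beta}(f)=|\det S|\,\mathcal Q(f\tilde u_\beta).
$$
For $\beta$ in a fixed interval $[1,\beta_*]$, the bounds on $u$ in part (i) also hold for $u_\beta$. Hence $\int u_\beta\asymp1$, and the $L^2(u_\beta)$ norm of a quadratic is comparable to the norm of its coefficients. The error at level $s/\sqrt\beta$ therefore satisfies
$$
\mathcal E\asymp\Big|\mathcal Q(\psi\tilde u_\beta)-\int\psi u_\beta\Big|. \tag{3.2}
$$

The next lemma passes from the objective to its maximizer. Its constants do not depend on the previous biasing distribution, which is why errors will not accumulate.

**Lemma 3.3.** *There are $\eta_0,\Lambda_0,C_0$, depending only on $n$ and $K$, with the following property. If $\mathcal E\le\eta_0$ at a level $s\in[\sigma,1]$, then the maximizer $\hat q$ exists, is $(s,\Lambda_0)$-regular, and satisfies*
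$$
\Delta_s(\hat q)\le C_0(s+\mathcal E),\qquad \mathrm{KL}(\pi_s\|\hat q)-\min_{p\ \mathrm{Gaussian}}\mathrm{KL}(\pi_s\|p)\le C_0\mathcal E^2 .
$$

*Proof.* See Appendix B. ∎

**Lemma 3.4.** *For $N\ge r-1$ and $f\in C^r(\mathbb R^n;\mathbb R^m)$,*
$$
\|f-\Pi f\|_{L^2_\varphi}\le C_{n,r}N^{-r/2}\|\nabla^rf\|_\infty .
$$

*Proof.* See Appendix C. ∎

**Lemma 3.5.** *Fix $\Lambda,\rho,\delta$. There is $\gamma_0>0$ such that the following holds for each fixed $\gamma\le\gamma_0$. Suppose that $s_k\in[\sigma,1]$, $q_k$ is $(s_k,\Lambda)$-regular, $N\ge r-1$, $M_k\ge2$ and $0<\eta\le1$. Conditionally on the past, the event*
$$
s_{k+1}\le\max\{\sigma,s_k/2\}\quad\text{and}\quad\mathcal E_k\le\eta \tag{3.3}
$$
*fails with probability at most*
$$
C\eta^{-1}\big(\varepsilon_k+s_kN^{-r/2}\sqrt{M_k\ln M_k}\big),\qquad \varepsilon_k=e^{-c\sqrt{\ln M_k}}.
$$
*If $\Delta_{s_k}(q_k)\le1/8$, one may instead take $\varepsilon_k=M_k^{-1/2}+e^{-c/s_k}$.*

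*Proof.* See Appendix D. ∎

We can now treat the whole algorithm. Put $\eta_1=\min\{1,\eta_0,1/(16C_0)\}$ and $k_*=\lceil\log_2(1/\sigma)\rceil$.

**Theorem 3.6 (noise-uniform convergence).** *Fix $q_0,\rho,\delta$ and $\gamma\le\gamma_0(n,K,q_0,\rho)$. Let $N\ge r-1$, $2\le M\le M_k\le M(k+1)^3$ and $0<\eta\le\eta_1$. With probability at least*
$$
1-\frac C\eta\Big(e^{-c\sqrt{\ln M}}+\sum_{k<k_*}M_k^{-1/2}+N^{-r/2}\sqrt{M\ln M}\Big), \tag{3.4}
$$
*Algorithm 1 stops within $k_*$ iterations and has $\mathcal E_k\le\eta$ in every iteration. On this event it uses at most $(N+1)^nk_*$ evaluations of $G$, and its output is within $C_0\eta^2$ of minimizing $\mathrm{KL}(\pi_\sigma\|\cdot)$ over all Gaussians.*

*Proof.* Since $I\preceq H_1\preceq(1+K^2)I$ and $|\bar\mu_1|\le3K$, there is $\Lambda\ge\Lambda_0$, depending only on $n,K,q_0$, for which $q_0$ is $(1,\Lambda)$-regular. We apply Lemma 3.5 with this $\Lambda$. Choose $k_0\ge1$ with $C_02^{-k_0}\le1/16$.

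Suppose that (3.3) held in iterations $0,\dots,k-1$ and that the algorithm has not stopped. Then $\sigma<s_k\le2^{-k}$, so $k<k_*$. By Lemma 3.3, $q_k$ is $(s_k,\Lambda)$-regular, and $\Delta_{s_k}(q_k)\le1/8$ if $k\ge k_0$. Lemma 3.5 therefore bounds the probability that iteration $k$ is the first to violate (3.3).

For $k<k_0$ we use $\varepsilon_k\le e^{-c\sqrt{\ln M}}$. For $k\ge k_0$ we use the smaller of the two choices of $\varepsilon_k$, which is at most
$$
M_k^{-1/2}+\big(e^{-c\sqrt{\ln M}}\,e^{-c2^k}\big)^{1/2}.
$$
Also $\sum_k2^{-k}\sqrt{M_k\ln M_k}\le C\sqrt{M\ln M}$. Summing over $k<k_*$ gives (3.4). The last assertion follows from Lemma 3.3. ∎

For example, take $M_k=N(k+1)^3$. The failure probability then tends to zero as $N\to\infty$, uniformly over all $\sigma$ and all problems satisfying Assumption 3.1. Thus one degree and one sampling schedule serve every noise level.

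### 3.3. Superconvergence at fixed degree

We now work at $s=\sigma$ and fix any degree $N\ge1$, unrelated to the one used in Theorem 3.6. Put $\ell=\lfloor N/3\rfloor$ and suppose that $r\ge N+\ell+1$. In this subsection $\nu$ in (2.1) may be any fixed finite quadrature rule that is exact to total degree $2N+1$. Sparse grids with signed weights are allowed. Constants may depend on $N$ and $\nu$.

For a random variable $X\ge0$ write $\|X\|_*=(\mathbb E\min\{X,1\}^2)^{1/2}$. Define the local bias
$$
b=\int_{B_\sigma}\psi\,(\tilde u-u)\,dx .
$$

The bound on $b$ uses the orthogonality of the residual, as in duality estimates for output functionals [13]. The counting of degrees resembles that in [10, 11]. Hermite orthogonality also underlies the accuracy of Gaussian variational inference proved in [14].

**Lemma 3.7.** *Let $\Delta=\Delta_\sigma(q)\le1/8$ and $M\le e^{c/\sigma^2}$. Then*
$$
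|b|\le C\sigma^N(\sigma+\Delta)^\ell,\qquad c|b|-\xi\le\mathcal E\le C|b|+\xi,
$$
*where $\xi\ge0$ satisfies $\|\xi\|_*\le C(M^{-1/2}+e^{-c/\sigma})$.*

*Proof.* Put $\tau=\sigma+\Delta\le1$. In this proof, $O(t)$ denotes a quantity bounded on $B_\sigma$ by $Ct\langle x\rangle^C$.

*Step 1: the residual.* For $j\ge1$ let
$$
g_j=\frac{\nabla^{j+1}G(y_0)[z,\dots,z]}{(j+1)!\,\sigma}.
$$
By Assumption 3.1 and Lemma 3.2(i), each $g_j$ with $j\ge0$ is a polynomial in $x$ of degree at most $j+1$, with coefficients bounded by $C\sigma^j$. Taylor's theorem gives, on all of $\mathbb R^n$,
$$
\Big|g-\sum_{j<i}g_j\Big|\le C\sigma^i\langle x\rangle^{i+1},\qquad 1\le i\le N+\ell .
$$
The operator $\Pi$ reproduces polynomials of degree at most $N$ and uses a fixed finite set of nodes. Hence $R=g-\tilde g$ satisfies
$$
|R|\le C\sigma^N\langle x\rangle^{N+1},\qquad R=\sum_{j=N}^{N+\ell-1}(g_j-\Pi g_j)+O(\sigma^{N+\ell}). \tag{3.5}
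$$

*Step 2: linearization.* We have $\tilde u=ue^V$ with $V=g\cdot R-|R|^2/2$. On $B_\sigma$, (3.5) gives $|R|\le Cc_*\langle x\rangle$. After decreasing $c_*$, we obtain $|V|\le C+|x|^2/24$ there. By Lemma 3.2(ii),
$$
\tilde u\le ue^{|V|}\le Ce^{-|x|^2/3}\quad\text{on }B_\sigma. \tag{3.6}
$$
Since $|e^V-1-V|\le V^2e^{|V|}$ and $V=O(\sigma^N)$, each component $f$ of $\psi$ satisfies
$$
\int_{B_\sigma}f(\tilde u-u)=\kappa\int_{B_\sigma}R\cdot\big(fge^{-W}\big)\varphi+O(\sigma^{2N}). \tag{3.7}
$$
If $\ell=0$, this proves the bound on $b$. In Steps 3 and 4 we assume $\ell\ge1$.

*Step 3: counting degrees.* Insert the Taylor expansions of $g$ and $\chi$ in (3.1). This gives
$$
W=\sum_{1\le i<\ell}w_i+O(\tau^\ell),
$$
where $w_i$ is a polynomial of degree at most $i+2\le3i$, with coefficients bounded by $C\tau^i$. The first two terms of (3.1) are counted at order $i=1$.

Expand $e^{-W}$ through the power $\ell-1$. The remainder is at most $|W|^\ell e^{|W|}$. Multiplying by $fg$ and collecting terms of equal order yields
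$$
fge^{-W}=\sum_{0\le i<\ell}h_i+e^{|x|^2/8}O(\tau^\ell),
$$
where $h_i$ is a polynomial with coefficients bounded by $C\tau^i$ and
$$
\deg h_i\le3i+3\le N .
$$

*Step 4: cancellation.* Up to $O(\sigma^N\tau^\ell)$, the integral on the right of (3.7) is therefore the sum of the terms
$$
\int_{\mathbb R^n}h_i\cdot(g_j-\Pi g_j)\,\varphi,\qquad 0\le i<\ell,\quad j\ge N,\quad i+j\le N+\ell-1. \tag{3.8}
$$
Indeed, terms with larger $i+j$ are $O(\sigma^N\tau^\ell)$, and extending the domain costs $O(e^{-c/\sigma})$.

Because $\deg h_i\le N$, definition (2.1) gives $\int h_i\cdot\Pi g_j\,\varphi=\int h_i\cdot g_j\,d\nu$. Moreover,
$$
\deg(h_i\cdot g_j)\le 2i+(i+j)+4\le N+3\ell+1\le2N+1 .
$$
The rule $\nu$ is exact at this degree, so every term in (3.8) vanishes. As $2N\ge N+\ell$, the bound on $b$ follows.

*Step 5: sampling.* Decompose
$$
\mathcal Q(\psi\tilde u)-\int\psi u-b=\Big[\mathcal Q(\psi\tilde u1_{B_\sigma})-\int_{B_\sigma}\psi\tilde u\Big]+\mathcal Q(\psi\tilde u1_{B_\sigma^c})-\int_{B_\sigma^c}\psi u .
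$$
By (3.6), the bracket has mean square at most $C/M$. The second term vanishes unless a sample falls outside $B_\sigma$. This has probability at most $CMe^{-c_*^2/(4\sigma^2)}$, which is at most $C/M$ when $M\le e^{c_*^2/(8\sigma^2)}$. The last term is bounded by $Ce^{-c/\sigma}$, by Lemma 3.2(i). Let $\xi$ be a sufficiently large constant times the norm of the right side, and apply (3.2). ∎

For small $\sigma$, Lemma 3.3 shows that the output in Theorem 3.6 satisfies $\Delta_\sigma\le1/8$. It can therefore be used as the input of the next result.

**Theorem 3.8 (superconvergence).** *Fix $N\ge1$ and suppose that $r\ge\lfloor4N/3\rfloor+1$. There are $\sigma_0,c,C>0$ such that the following holds for $\sigma\le\sigma_0$ and $M\le e^{c/\sigma^2}$. Starting from any $q$ with $\Delta_\sigma(q)\le1/8$, perform two iterations at the fixed level $s=\sigma$, each with degree $N$ and $M$ samples. The error of the second satisfies*
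$$
\|\mathcal E\|_*\le C\big(\sigma^{\lfloor4N/3\rfloor}+M^{-1/2}\big). \tag{3.9}
$$
*Here we set $\mathcal E=\infty$ if the first iteration has no maximizer.*

*Proof.* By Lemma 3.7, the first iteration has error at most $C\sigma+\xi'$, with $\|\xi'\|_*\le C(M^{-1/2}+e^{-c/\sigma})$. Let $\Omega=\{\xi'\le\eta_2\}$. If the constants $\eta_2$ and $\sigma_0$ are small, Lemma 3.3 shows that on $\Omega$ the first iteration returns a Gaussian $q'$ with
$$
\Delta_\sigma(q')\le C(\sigma+\xi')\le1/8. \tag{3.10}
$$
Markov's inequality gives $\mathbb P(\Omega^c)^{1/2}\le\|\xi'\|_*/\eta_2$. Now apply Lemma 3.7 conditionally on the first iteration. On $\Omega$,
$$
\mathcal E\le C\sigma^N(\sigma+\xi')^\ell+\xi\le C(\sigma^{N+\ell}+\xi')+\xi .
$$
Since $N+\ell=\lfloor4N/3\rfloor$ and $e^{-c/\sigma}\le C\sigma^{N+\ell}$, this proves (3.9). ∎

## 4. Analytical examples

Take $n=m=1$, $d=0$, a standard normal prior, and the Gauss–Hermite rule. Let $\zeta$ be a smooth function equal to one on $[-1,1]$ and supported in $[-2,2]$. Define
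$$
G(y)=y+\zeta(y/h)P_N(y),\qquad P_1=y^2,\qquad P_N=y^2+y^{N+1}\quad(N\ge2).
$$
For a small fixed $h$ we have $G'\ge3/4$. For each $r$, Assumption 3.1 then holds with $A=1$ and $y_0=0$. We decrease $c_*$ so that $|y|\le h$ on $B_\sigma$, and take $\sigma$ small enough that the nodes lie in $B_\sigma$.

### 4.1. Sharpness of the rate

**Proposition 4.1.** *For this model there are $\Delta_0,M_0>0$ such that, for all sufficiently small $\sigma$:*

*(i) Every Gaussian $q$ with $\Delta_\sigma(q)\le\Delta_0$ has $|b|\ge c\sigma^{4N/3}$.*

*(ii) If $\Delta_\sigma(q)\le C_1\sigma$, with $C_1$ fixed, then $|b|\ge c\sigma^{\lfloor4N/3\rfloor}$.*

*(iii) For $M_0\le M\le e^{c/\sigma^2}$, the error in Theorem 3.8 satisfies $\|\mathcal E\|_*\asymp\sigma^{\lfloor4N/3\rfloor}+M^{-1/2}$.*

*Proof.* We may take $T>0$. With $\theta=(1+\sigma^2)^{-1/2}$, we have $g_0=\theta(a+Tx)$, and $g=g_0+P_N(\sigma g_0)/\sigma$ on $B_\sigma$. In one dimension, $\Pi$ interpolates at the zeros of the monic Hermite polynomial $\mathrm{He}_{N+1}$. Therefore
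$$
R=\sigma^N(\theta T)^{N+1}\mathrm{He}_{N+1}(x)\quad\text{on }B_\sigma. \tag{4.1}
$$

Put $\omega=\max\{|aT|,|T^2-1|^{1/2},\sigma^{1/3}\}$ and $t=\omega x$. Regard $\omega g$ and $W$ as polynomials in $t$. Since $\sigma/\omega\le\omega^2$, we have, coefficient by coefficient,
$$
\omega g_0=t+O(\omega^2),\qquad \omega(g-g_0)=\frac\sigma\omega\big(t^2+O(\omega^2)\big).
$$
Thus $\omega g=t+O(\omega^2)$, and (3.1) gives $W=U(t)+O(\omega^2)$, where
$$
U(t)=U_1t+U_2t^2+U_3t^3=\frac{aT}{\omega}t+\frac{T^2-1}{2\omega^2}t^2+\frac{\sigma}{\omega^3}t^3 .
$$
The definition of $\omega$ ensures that $\max\{|U_1|,2|U_2|,|U_3|\}=1$.

Write $e^{-U(t)}=\sum_j\alpha_jt^j$, with $\alpha_j=0$ for $j<0$. For $i=0,1,2$, expand $t^i(\omega g)e^{-W}$ about $t=0$ through degree $N+1$. By Lemma 3.2(ii), the remainder on $B_\sigma$ is at most $C\omega^{N+2}\langle x\rangle^Ce^{x^2/8}$. Powers of degree at most $N$ are orthogonal to $\mathrm{He}_{N+1}$, and $\int x^{N+1}\mathrm{He}_{N+1}\varphi=(N+1)!$. Restricting these polynomial integrals to $B_\sigma$ changes them by $O(e^{-c/\sigma})$. By (3.7) and (4.1), the component of $b$ corresponding to $x^i$ is
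$$
b_i=\kappa\,(N+1)!\,\sigma^N\omega^{N-i}\big(\alpha_{N-i}+O(\omega)\big). \tag{4.2}
$$
The term $O(\sigma^{2N})$ in (3.7) is absorbed because $\sigma^N\le\omega^{N+1}$.

Differentiating $e^{-U}$ gives the recurrence
$$
j\alpha_j=-(U_1\alpha_{j-1}+2U_2\alpha_{j-2}+3U_3\alpha_{j-3}).
$$
If $\alpha_{N-2},\alpha_{N-1},\alpha_N$ all vanished, so would every later coefficient. Then $e^{-U}$ would be a polynomial without complex zeros, forcing $U=0$. This is impossible, so compactness gives $\max_{i\le2}|\alpha_{N-i}|\ge c$. For small $\omega$, (4.2) yields $|b|\ge c\sigma^N\omega^N\ge c\sigma^{4N/3}$, which is (i).

In case (ii), $\omega=\sigma^{1/3}$ for small $\sigma$, and $U\to t^3$. Hence $\alpha_{3\ell}\to(-1)^\ell/\ell!$. Taking $i=N-3\ell$ in (4.2) proves (ii).

For (iii), first suppose that $M^{-1/2}\le\epsilon\sigma^{N+\ell}$, where $\epsilon$ is a small constant. With probability at least $1/2$, both $\xi'$ and $\xi$ are at most $C\epsilon\sigma^{N+\ell}$. Then (3.10), part (ii) and Lemma 3.7 give $\mathcal E\ge c\sigma^{N+\ell}$.

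Otherwise it suffices to prove $\|\mathcal E\|_*\ge cM^{-1/2}$. Condition on an outcome of the first iteration in $\Omega$, an event of probability at least $1/2$ when $M_0$ is large. The summand $x\tilde u1_{B_\sigma}/\varphi$ is at least $c$ on $[1,2]$ and nonpositive for $x<0$, so its variance is bounded below. By (3.6), its absolute moment of order $5/2$ is bounded above. Lyapunov's central limit theorem shows that, for $M\ge M_0$, its sample mean lies within $cM^{-1/2}$ of any prescribed number with probability at most $1/2$. All samples lie in $B_\sigma$ with probability at least $1-C/M$, so (3.2) completes the proof. ∎

The exponent cannot be raised by processing the same model values differently. We use the standard argument of two indistinguishable models. Let $\hat y_j=O(\sigma)$ be the nodes, and put
$$
G^\sharp(y)=G(y)-\zeta(y/h)\prod_j(y-\hat y_j).
$$
For small $h$ and $\sigma$, this model has derivative at least $1/2$ and satisfies Assumption 3.1 with a uniform $K$. It agrees with $G$ at the nodes and with $\widetilde G$ on $B_\sigma$. The exact vectors $\int\psi u$ of the two models thus differ by $b+O(e^{-c/\sigma})$. In cases (i) and (ii), any estimate based only on these $N+1$ values has error at least $c|b|$ for one of the models.

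### 4.2. Spurious modes

The upper limit on $M$ is also of the correct order. Take the model with $P_1=y^2$, any degree $N\ge2$, and any $q$ with $\Delta_\sigma(q)\le1/8$. For small $\sigma$, the surrogate is exactly $y+y^2$. It has a root at $y=-1$, which $G$ does not have.

The interval $\mathcal J=\{x:|y+1|\le\sigma\}$ has length comparable to one. On it, $\tilde u\ge c$ and $|x|\asymp1/\sigma$. The variable $\mathcal Q(1_{\mathcal J})$ has mean $|\mathcal J|$ and variance at most $e^{C/\sigma^2}/M$. If $M\ge e^{2C/\sigma^2}$, Chebyshev's inequality gives $\mathcal Q(x^2\tilde u)\ge c\sigma^{-2}$ with probability tending to one as $\sigma\to0$. Since $\int x^2u\le C$, on this event
$$
\mathcal E\ge c\sigma^{-2}.
$$
In particular, even for one smooth, strictly monotone model, the unrestricted limit $M,N\to\infty$ of [1] is not uniform in the noise for the relative error (2.2).

## 5. Conclusions

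Under Assumption 3.1, the adaptive surrogate algorithm locates the posterior with $O(\log(1/\sigma))$ model evaluations, uniformly in the conditioning of the problem. Two further iterations compute the objective with error $O(\sigma^{\lfloor4N/3\rfloor}+M^{-1/2})$, and this rate is exact in the worst case. The gain over the surrogate error arises because each order of deviation from Gaussianity raises the relevant polynomial degree by at most three.

These results need more structure than the fixed-noise proposition of [1]: Gaussian noise, smoothness, stability, and full-covariance Gaussian biasing distributions. The constants depend on the dimension. The tempering phase needs a sufficiently large degree and a sufficiently small $\gamma$, and we do not claim that (3.4) is sharp. The lower bounds concern Gauss–Hermite nodes within one iteration. They do not exclude gains from other nodes or from reusing earlier evaluations.

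## Appendix A. Proof of Lemma 3.2

Assumption 3.1(b) and (c) give $K^{-1}|Ah|\le|Jh|\le K|Ah|$ for every vector $h$. Both $H_s^{-1/2}$ and $H_s^{-1/2}J^\top/s$ have norm at most one, so $|H_s^{1/2}(\bar\mu_s-y_0)|\le2K$. From
$$
H_s^{1/2}z=Tx+a+H_s^{1/2}(\bar\mu_s-y_0),\qquad |H_s^{1/2}z|^2=|z|^2+|Jz|^2/s^2,
$$
we obtain
$$
\langle x\rangle\asymp1+|z|+|Az|/s. \tag{A.1}
$$
Similarly, $\|S\|\le\Lambda$ and $\|AS\|\le K\Lambda s$. The bounds on $Az$, $g$ and $\nabla^jg$ follow.

Since $\|A\|=1$, Assumption 3.1(a) and (b) give
$$
|Az|\le(1+|z|)\min\{|Az|,1\}\le Ks(1+|z|)(|g|+K).
$$
By (A.1), $\langle x\rangle\le C(1+|y|^2+|g|^2)$. Hence $u\le Ke^{-|g|^2/2-|y|^2/K}\le Ce^{-c|x|}$.

The point $x_0$ corresponding to $y_0$ satisfies $|x_0|\le C$. If $|x-x_0|<1/(K\Lambda)$, then $|z|<1/K$ and $\chi(y)\ge\chi(y_0)-1$. So $\pi(y)\ge c$ and $u\ge c$ on this ball, which proves (i).

For (ii), choose $c_*$ so that $|Az|<1/K$ on $B_s$. By the definition of $\bar\mu_s$, the function $e^{-|g_0|^2/2-|y|^2/2}$ is proportional to $e^{-|a+Tx|^2/2}$. Its value at $x=0$ lies in $[c,1]$, and $|\chi(y_0)|\le C$. This gives (3.1) and the bounds on $\kappa$.

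The first two terms of (3.1) are bounded in absolute value by $2\Delta|x|+\Delta|x|^2/2$. We also have $|g-g_0|\le Cs\langle x\rangle^2$ and $|\chi(y)-\chi(y_0)|\le Cs\langle x\rangle$. The remaining terms are therefore bounded by $Cs\langle x\rangle^3\le Cc_*\langle x\rangle^2$. Both bounds on $W$ follow when $c_*$ is small. ∎

## Appendix B. Proof of Lemma 3.3

Use the coordinates $x=H_s^{1/2}(y-\bar\mu_s)$, for which Lemma 3.2 applies with $a=0$ and $T=I$. By part (i), $\pi_s$ has bounded fourth moments in these coordinates, and its covariance lies between $cI$ and $CI$.

Using part (ii) on $B_s$ and the tail bound outside it gives $\int\langle x\rangle^2|u-\kappa\varphi|\le Cs$. Since $\int u\ge c$, the mean and covariance of $\pi_s$ are within $Cs$ of $0$ and $I$.

Now test (2.2) with $1$, $x_i$ and $x_ix_j$. For small $\eta_0$, the total weight is positive, and the weighted sample mean and covariance are within $C\mathcal E$ of those of $\pi_s$. This proves the existence of $\hat q$, its regularity, and the bound on $\Delta_s(\hat q)$.

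The exact minimizer $p^*$ has the mean and covariance of $\pi_s$. As $\ln(p^*/\hat q)$ is quadratic, the excess divergence equals $\mathrm{KL}(p^*\|\hat q)$. The formula for the divergence between two Gaussians bounds this by $C\mathcal E^2$. ∎

## Appendix C. Proof of Lemma 3.4

We follow the classical route to Jackson estimates through band-limited functions. The rule $\nu$ is a probability measure, and the $\Psi_{\mathbf i}$ with $|\mathbf i|\le N$ are orthonormal for both $\nu$ and $\varphi$. By Bessel's inequality, every polynomial $P$ of degree at most $N$ satisfies
$$
\|f-\Pi f\|_{L^2_\varphi}\le\|f-P\|_{L^2_\varphi}+\|f-P\|_{L^2_\nu}. \tag{C.1}
$$

By homogeneity we may assume $\|\nabla^rf\|_\infty\le1$. Fix a real Schwartz function $\phi$ whose Fourier transform is supported in the unit ball and equals one near the origin. Put $f_\Theta=f*\Theta^n\phi(\Theta\,\cdot)$. All moments of $\phi$ of positive order vanish, so $\|f-f_\Theta\|_\infty\le C\Theta^{-r}$. Also $\|\nabla^rf_\Theta\|_\infty\le C$.

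Bernstein's inequality states that $\|\partial_vF\|_\infty\le\Theta\|F\|_\infty$ for unit vectors $v$, whenever $F$ is bounded with spectrum in the ball of radius $\Theta$. With $j=N+1\ge r$, it gives $\|\partial_v^jf_\Theta\|_\infty\le C\Theta^{j-r}$. If $P$ is the Taylor polynomial of $f_\Theta$ of degree $N$ at the origin, then
$$
|f-P|\le C\Theta^{-r}\big(1+(\Theta|x|)^j/j!\big).
$$

The one-dimensional Gauss rule never overestimates an even moment, because the derivative of order $2N+2$ of an even monomial is nonnegative. Expanding $|x|^{2j}$ into monomials therefore gives
$$
\int|x|^{2j}d\nu\le\int|x|^{2j}\varphi\le(3nj)^j .
$$
Choose $\Theta=e^{-1}\sqrt{j/(3n)}$. Since $j!\ge(j/e)^j$, both terms in (C.1) are at most $C\Theta^{-r}\le CN^{-r/2}$. ∎

## Appendix D. Proof of Lemma 3.5

Write $s=s_k$ and $M=M_k$, and put $Y=\max_i\langle x^{(i)}\rangle\,|(g-\tilde g)(x^{(i)})|$. Lemmas 3.2 and 3.4 give $\|g-\tilde g\|_{L^2_\varphi}\le CsN^{-r/2}$. Since $\mathbb E\max_i\langle x^{(i)}\rangle^2\le C\ln M$, the Cauchy–Schwarz inequality yields
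$$
\mathbb EY\le CsN^{-r/2}\sqrt{M\ln M}. \tag{D.1}
$$

*The level decreases.* Take a centered ball of Gaussian probability $(1+\rho)/2$. By Hoeffding's inequality, it contains at least $\rho M$ samples, except with probability $e^{-cM}$. If also $Y\le1$, then $t_k\le C_2s$, where $C_2$ depends only on $n,K,\Lambda,\rho$. Setting $\gamma_0=e^{-2C_2^2}$ gives $s_{k+1}\le\max\{\sigma,s/2\}$.

*The level does not collapse.* Since $\|J\|\ge1/K$ and $s\le1$,
$$
\frac{\|AS\|}{s}\ge\frac{\|JH_s^{-1/2}\|}{K\Lambda s}=\frac{\|J\|}{K\Lambda\sqrt{s^2+\|J\|^2}}\ge c .
$$
Some one-dimensional projection of the Gaussian vector $Az/s$ thus has variance bounded below. Choose a constant $\epsilon_1\in(0,1]$ with $\mathbb P(|Az|\le\epsilon_1s)\le\rho/2$. Except with probability $e^{-cM}$, fewer than $\rho M$ samples satisfy $|Az|\le\epsilon_1s$. Assumption 3.1(a) and (b) then give
$$
t_k/s\ge\epsilon_1/K-K\sigma/s-Y .
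$$
If $Y\le\epsilon_1/(3K)$, it follows that $t_k\ge cs$ or $\sigma\ge cs$. In addition, $\max\{\sigma^2,s^2-\delta\sigma^2\}\ge s^2/(1+\delta)$. Therefore $\beta=s^2/s_{k+1}^2$ lies in a fixed interval $[1,\beta_*]$.

*Sampling error.* Because $\beta$ depends on the samples, we bound
$$
Z=\sup_{1\le\beta\le\beta_*}\Big|\mathcal Q(\psi u_\beta)-\int\psi u_\beta\Big|.
$$
By the fundamental theorem of calculus in $\beta$, it suffices to bound the expected sampling error for each of the integrands $f=\psi u$ and $f=\psi\,\partial_\beta u_\beta$. All of them satisfy $|f|\le C\langle x\rangle^4u$. We truncate, as in [15]: for any measurable set $\mathcal B$,
$$
\mathbb E\Big|\mathcal Qf-\int f\Big|\le\Big(\frac1M\int_{\mathcal B}\frac{|f|^2}{\varphi}\Big)^{1/2}+2\int_{\mathcal B^c}|f| .
$$
For $\mathcal B=\{|x|^2\le\ln M\}$, Lemma 3.2(i) bounds this by $C(M^{-1/4}+e^{-c\sqrt{\ln M}})$. If $\Delta_s(q_k)\le1/8$, take $\mathcal B=B_s$ instead. There $u^2/\varphi\le Ce^{-|x|^2/4}$, which gives the bound $C(M^{-1/2}+e^{-c/s})$. In both cases $\mathbb EZ\le C\varepsilon_k$.

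*Surrogate error.* If $Y\le1$, then $\big||\tilde g|^2-|g|^2\big|\le CY$ at every sample. Hence $|\tilde u_\beta-u_\beta|\le CYu_\beta$ at every sample, and
$$
|\mathcal Q(\psi\tilde u_\beta)-\mathcal Q(\psi u_\beta)|\le CY\,\mathcal Q\big((1+|x|^2)u_\beta\big)\le CY(1+Z).
$$
By (3.2), $\mathcal E_k\le C(Y+Z)$ whenever $Y\le\epsilon_1/(3K)$ and neither exceptional event above occurs. Markov's inequality, (D.1) and $e^{-cM}\le C\varepsilon_k$ complete the proof. ∎
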